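# Secret Writing on Dirty Paper: When Is the Deterministic View Accurate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity of a wiretap channel with side information is known when the legitimate receiver's channel is deterministic. This paper asks which noisy channels can be replaced by a single deterministic channel with small error in secrecy capacity, for every interference, input cost and eavesdropper. Let $d$ be the largest amount of information about the input that a second, independent output adds to the first. For every memoryless channel with transition densities, the least worst-case error lies between $d/2$ and $\min\{10d+23,\,1160d\}$ bits, whatever the alphabets. For long blocks of a finite channel, we determine the least error per letter exactly. For additive noise on $\mathbb F_2^q$, linear models are optimal within a universal factor, and this statement is equivalent to the polynomial Freiman–Ruzsa theorem. For $k$-dimensional white Gaussian noise, the least error is $k/2+O(\log k)$ bits and is never below $k/2$.

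**Index Terms:** Common information, deterministic model, dirty-paper coding, Ruzsa distance, wiretap channel.

## I. Introduction

A standard way to study a noisy communication problem is to solve a noiseless one in its place [3]. El-Halabi, Liu, Georghiades and Shamai [1] applied this approach to Costa's dirty-paper channel [2] with an eavesdropper. Suppose the transmitter knows the state $S$ non-causally, the legitimate receiver observes a function $J$ of the input $X$ and the state, and the eavesdropper observes $Z$. For finite alphabets, they showed that the secrecy capacity is

$$C_s=\max_{p(x|s)}\min\{H(J|S),\,H(J|Z)\}.\tag{1}$$

Guided by (1), they approximated the secrecy capacity of the degraded Gaussian channel within half a bit. Later works [5], [6] improved the coding schemes for noisy channels and extended (1) to semantic security.

Formula (1) holds for every state and every eavesdropper. This suggests a question about the noise alone: *which noisy channels have one deterministic substitute that is accurate for every state and every eavesdropper, and how accurate can it be?*

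We show that a single number answers this question up to a universal factor. Let $Y,Y'$ be conditionally independent outputs of a channel $W$ with the same input $T$, and put

$$d(W):=\sup_{P_T}I(T;Y'|Y).\tag{2}$$

For any channel with transition densities, the least worst-case error lies between $d/2$ and $\min\{10d+23,1160d\}$. We also obtain exact asymptotics for blocks of finite channels and for white Gaussian noise. The lower bounds allow the eavesdropper's channel to be chosen after the model.

The closest earlier results are those of [3], [7] and [8]. They bound the error of particular quantized models of Gaussian networks, but they neither treat general noise nor bound the error of all models from below. The additive structure of noise has also been related to the loss in dirty-paper coding [15] and to the performance of Gaussian codebooks [16].

For one *fixed* input law, our problem is an approximate form of Gács–Körner common information [9], [10]. Wentworth and Lorell [27] raised a fixed-law question about replacing stochastic common variables by deterministic ones. In that setting, Poisson functional representation [11], [12] makes an auxiliary variable deterministic at logarithmic cost. The resulting function depends on the input law, whereas a channel model must serve all input laws at once. A union bound over inputs brings in the alphabet size, as it does in compression with uncertain priors [13]. Our main contribution is a construction that avoids this dependence.

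Sec. II defines the error of a model and computes it exactly. Sec. III studies the best model. Sec. IV shows that secret-key agreement admits no corresponding theorem, and Sec. V concludes.

## II. Deterministic Models

### A. Channel Model

A *receiver channel* $W$ has standard Borel alphabets $\mathcal T$ and $\mathcal Y$. Its output laws $W_t$ have jointly measurable densities with respect to one $\sigma$-finite measure. This includes all discrete channels and all additive noise with a density.

An *environment* $\mathcal E$ consists of:

- an i.i.d. state $S[i]$, known non-causally at the transmitter;
- an input alphabet and a map $T[i]=f(X[i],S[i])$ into $\mathcal T$;
- a memoryless eavesdropper channel $p(z|x,s)$;
- optionally, a bound on the average per-letter cost of every transmitted sequence.

The legitimate receiver observes $T[i]$ through $W$. For example, the Gaussian model of [1] has $f(x,s)=h_1x+g_1s$ and $W_t=\mathcal N(t,1)$.

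Encoders may be stochastic. The uniform message $M$ must be decoded with vanishing error probability, and $\frac1nI(M;Z^n)$ must vanish. We denote the secrecy capacity by $C_s(W,\mathcal E)$.

A *deterministic model* is a measurable map $\pi$ from $\mathcal T$ to a countable set. In the model, the legitimate receiver observes $J=\pi(T)$ in place of $Y$. For finite alphabets, $C_s(\pi,\mathcal E)$ is given by (1).

The *error* of $\pi$ is the least $\epsilon$ such that, in every environment, neither of $C_s(W,\mathcal E)$ and $C_s(\pi,\mathcal E)$ exceeds the other by more than $\epsilon$. Let $\Delta(W)$ be the infimum of the error over all models.

Logarithms are binary, and $\|\cdot\|$ denotes total variation distance, with values in $[0,1]$. Suprema over $P_T$, including (2), are over finitely supported laws.

### B. The Error of a Model

Define

$$a(\pi):=\sup_{P_T}I(T;Y|J),\qquad b(\pi):=\sup_{P_T}H(J|Y).\tag{3}$$

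The first quantity measures what the channel delivers and the model omits. The second measures what the model delivers and the channel does not. Appendix A shows that both suprema are unchanged if all input laws are allowed.

**Theorem 1.** *For every receiver channel, model and environment,*

$$C_s(W,\mathcal E)\le C_s(\pi,\mathcal E)+a(\pi),\qquad C_s(\pi,\mathcal E)\le C_s(W,\mathcal E)+b(\pi).$$

*Neither constant can be reduced. Hence $\Delta(W)=\inf_\pi\max\{a(\pi),b(\pi)\}$.*

*Proof.* We compare multi-letter informations, as in [7], [8]. For any encoder, memorylessness gives

$$I(M;Y^n)-I(M;J^n)\le I(T^n;Y^n|J^n)\le\sum_iI(T[i];Y[i]\mid J[i])\le na(\pi),$$

$$I(M;J^n)-I(M;Y^n)\le H(J^n|Y^n)\le nb(\pi).$$

Use the encoder repeatedly on independent blocks. This creates a memoryless wiretap channel with finite input $M$, and every input sequence meets the cost constraint. By the wiretap coding theorem ([17], and [18] for general outputs), the rate $\frac1n[I(M;J^n)-I(M;Z^n)]$ is achievable in the model. Likewise, $\frac1n[I(M;Y^n)-I(M;Z^n)]$ is achievable over $W$. Starting from a good code for either system, Fano's inequality gives the two bounds.

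For sharpness, fix $P_T$, take no state, and let $X=T$ range over the support of $P_T$.

First let $Z=\pi(T)$. Then $C_s(\pi,\mathcal E)=0$. Signaling inside the best cell of $\pi$ reveals nothing, so $C_s(W,\mathcal E)\ge I(T;Y|J)$.

Next let $Z=Y'$. Then $C_s(W,\mathcal E)=0$, while wiretap coding with auxiliary variable $J$ gives $C_s(\pi,\mathcal E)\ge H(J|Y)$. ∎

We shall bound (3) one input at a time. Let $\mu_j$ be output distributions, and let $R(j|y)\ge0$ satisfy $\sum_jR(j|y)\le1$. Nonnegativity of divergence gives

$$a(\pi)\le\sup_tD(W_t\|\mu_{\pi(t)}),\qquad b(\pi)\le\sup_t\mathbb E_{Y\sim W_t}\log\frac1{R(\pi(t)|Y)}.\tag{4}$$

### C. Connection with the Single-Letter Bounds

The quantity $d(W)$ arises naturally from the bounds used in [1]. For finite alphabets, [1, Prop. 1] states that

$$C_s\le\bar C:=\max_{p(x|s)}\min\{I(X;Y|S),\,I(X,S;Y|Z)\}.$$

We evaluate $\bar C$ with $Y$ and $Z$ independent given $(X,S)$.

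**Proposition 1.** *For a finite channel $W$, the largest value of $\bar C-C_s$ over finite environments without a cost constraint is $d(W)$.*

*Proof.* By [4], the rate $\min_{V\in\{S,Z\}}[I(U;Y)-I(U;V)]$ is achievable whenever $U\to(X,S)\to(Y,Z)$. Take $U=Y'$, a choice used for Gaussian networks in [19]. For either $V$,

$$I(U;Y)-I(U;V)=I(T;Y|V)-I(T;Y'|Y).$$

Thus $C_s\ge\bar C-d(W)$. With no state, $X=T$ and $Z=Y'$, we have $C_s=0$ and $\bar C=d(W)$. ∎

The auxiliary variable $Y'$ is random given $T$, so it does not define a model. We next show that a function of $T$ can take its place.

## III. The Best Deterministic Model

### A. General Memoryless Model

The following theorem is our main result.

**Theorem 2.** *Let $W$ be any receiver channel as in Sec. II-A, and let $d=d(W)$. Then*

$$\tfrac12d\le\Delta(W)\le10d+23.$$

*If $d\le0.02$, then $\Delta(W)\le10d$. Consequently, $\Delta(W)\le1160d$ for every $d$.*

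The upper bounds rest on two propositions for finite alphabets.

**Proposition 2.** *Every finite channel has a model with $a\le7d+15$ and $b\le10d+23$.*

**Proposition 3.** *Every finite channel with $d\le(\log e)/72$ has a model with $a\le1.5d$ and $b\le10d$.*

Both proofs start from a predictor of the second output given the first. For a kernel $Q$ from $\mathcal Y$ to $\mathcal Y$, write $Q_y=Q(\cdot|y)$. We have

$$I(T;Y'|Y)=\min_Q\sum_tP_T(t)\sum_yW_t(y)D(W_t\|Q_y).$$

The objective is linear in $P_T$, and it is convex and lower semicontinuous in $Q$. The minimax theorem therefore gives a single $Q$ such that

$$\sum_yW_t(y)D(W_t\|Q_y)\le d\qquad\text{for all }t.\tag{5}$$

Put

$$\kappa=2d+1.1,\qquad L=2^{3\kappa/2},\qquad\delta=\frac1{32},\qquad\theta=\frac{\delta^2}{2L}.$$

For $y,u$ in the support of $W_t$, define a symmetric cost and its average:

$$c_t(y,u)=\log^+\frac{W_t(u)}{Q_y(u)}+\log^+\frac{W_t(y)}{Q_u(y)},\qquad\bar c_t(y)=\sum_uW_t(u)c_t(y,u).$$

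We first find, for each input, a set of outputs on which the predictor is reliable. We call this set the *core* of the input.

**Lemma 1.** *For each $t$ there is a nonempty set $E_t\subseteq\operatorname{supp}W_t$ such that every $y\in E_t$ satisfies:*

1. *$\bar c_t(y)\le2\kappa$;*
2. *there is a set $G_t(y)\subseteq E_t$ with $W_t(G_t(y))\ge\delta$ on which $W_t\le LQ_y$.*

*Proof.* For distributions $p$ and $q$, the bound $x\log(1/x)\le(\log e)/e$ gives

$$\sum p\log^+(p/q)\le D(p\|q)+(\log e)/e.$$

Since $(\log e)/e<0.55$, it follows from (5) that $c_t$ has mean at most $\kappa$ under $W_t\times W_t$.

Let $F=\{y:\bar c_t(y)\le2\kappa\}$ and $\rho=W_t(F)$. Then

$$0\le\sum_{y\in F}W_t(y)\bar c_t(y)\le\kappa-2\kappa(1-\rho)=\kappa(2\rho-1)\le\kappa\rho^2.$$

In particular, $\rho\ge1/2$.

Join $y,u\in F$ when $c_t(y,u)\le3\kappa/2$, allowing loops. By Markov's inequality, the joined ordered pairs have $W_t\times W_t$ measure at least $\rho^2/3\ge1/12$.

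Now delete, one at a time, any vertex whose remaining neighbors have $W_t$-mass below $\delta$. Deleting $y$ removes pairs of measure at most $2\delta W_t(y)$. The total removed is at most $1/16<1/12$, so a nonempty set $E_t$ survives. Take $G_t(y)$ to be the set of neighbors of $y$ in $E_t$. ∎

We now choose a maximal packing, in the manner of Ruzsa's covering lemma [20]. Write $w_t=W_t\mathbf 1_{E_t}$, and define the *overlap* of $t$ and $t'$ as $\sum_u\min\{w_t(u),w_{t'}(u)\}$. Let $\Lambda\subseteq\mathcal T$ be maximal among sets whose distinct members have overlap at most $\theta$.

The overlap of any input with itself is at least $\delta>\theta$. Hence every $t$ has overlap greater than $\theta$ with some member of $\Lambda$. Choose one such member and call it $\pi(t)$. This is our model.

The next lemma is a weighted version of Corrádi's intersection argument [21]. It is the step that removes the alphabet sizes.

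**Lemma 2.** *Each output $y$ lies in at most $2L/\delta$ of the cores $E_j$, $j\in\Lambda$.*

*Proof.* Suppose $y$ lies in $m\ge1$ of these cores. For the corresponding $j$, put $f_j=W_j\mathbf 1_{G_j(y)}$, and let $\Sigma=\sum_j\sum_uf_j(u)$. Then $\Sigma\ge m\delta$.

We have $f_j\le w_j$ and $f_j\le LQ_y$. The latter implies $f_if_j\le LQ_y\min\{f_i,f_j\}$. By the Cauchy–Schwarz inequality,

$$\Sigma^2\le\sum_{u:\,Q_y(u)>0}\frac{\big(\sum_jf_j(u)\big)^2}{Q_y(u)}\le L\sum_{i,j}\sum_u\min\{f_i(u),f_j(u)\}\le L\Sigma+Lm^2\theta.$$

Since $Lm^2\theta=m^2\delta^2/2\le\Sigma^2/2$, we obtain $m\delta\le\Sigma\le2L$. ∎

*Proof of Proposition 2.* We apply (4) with

$$\mu_j=\sum_uW_j(u)Q_u,\qquad R(j|y)=\frac{\delta}{2L}\,Q_y(E_j).$$

Lemma 2 ensures that $\sum_jR(j|y)\le1$.

Fix $t$ and let $j=\pi(t)$. Normalize $\min\{w_t,w_j\}$ to a probability distribution $\nu$. Then $\nu$ is supported on $E_t\cap E_j$, and $\theta\nu\le\min\{W_t,W_j\}$.

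Since $\mu_j\ge\theta\sum_u\nu(u)Q_u$, convexity of divergence gives

$$D(W_t\|\mu_j)\le\log\frac1\theta+\sum_u\nu(u)D(W_t\|Q_u)\le\log\frac1\theta+2\kappa.$$

The last step uses $D(W_t\|Q_u)\le\bar c_t(u)\le2\kappa$ for $u\in E_t$.

Next, $\theta\nu(u)/W_t(u)\le\mathbf 1_{E_j}(u)$ on the support of $\nu$, so

$$Q_y(E_j)\ge\theta\sum_u\nu(u)\frac{Q_y(u)}{W_t(u)}.$$

Jensen's inequality and the symmetry of $c_t$ yield

$$\mathbb E_{Y\sim W_t}\log\frac1{Q_Y(E_j)}\le\log\frac1\theta+\sum_u\nu(u)\bar c_t(u)\le\log\frac1\theta+2\kappa.$$

Finally, $\log(1/\theta)=11+1.5\kappa$ and $\log(2L/\delta)=6+1.5\kappa$. Therefore

$$a\le3.5\kappa+11\le7d+15,\qquad b\le5\kappa+17\le10d+23.\qquad∎$$

Proposition 3 is proved in Appendix B.

*Proof of Theorem 2.* For any model and input law,

$$I(T;Y'|Y)\le H(J|Y)+I(T;Y'|Y,J)\le H(J|Y)+I(T;Y'|J).$$

Hence $d\le a+b$, and Theorem 1 gives the lower bound.

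For finite channels, the first two upper bounds follow from Theorem 1 and Propositions 2 and 3, since $0.02<(\log e)/72$. Appendix C extends them to all receiver channels. For $d\ge0.02$ we have $10d+23\le1160d$, which gives the last assertion. ∎

The factor $1/2$ is sharp. Take two parallel binary erasure channels with erasure probabilities $\epsilon$ and $1-\epsilon$. Uniform inputs give $d\ge2\epsilon(1-\epsilon)$, while the model that keeps the first bit has $a,b\le\epsilon$. Now let $\epsilon\to0$.

### B. Discrete Memoryless Model in Blocks

When the model may act on $k$ channel uses at once, the least error per letter has an exact limit.

**Theorem 3.** *For every finite channel $W$,*

$$\lim_{k\to\infty}\frac1k\Delta(W^{\otimes k})=\sup_{P_T}\ \min_{U\to T\to Y}\ \max\{I(T;Y|U),\,I(T;U|Y)\}.\tag{6}$$

*It suffices to take $|\mathcal U|\le|\mathcal T|+1$, and the limit is at most $d(W)$.*

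The proof, in Appendix D, adapts the arguments for source coding with a helper [22]. The covering must now work for every input sequence.

### C. Linear Deterministic Model

Let $Y=T\oplus N$ on $\mathbb F_2^q$, where the independent noise $N$ has an arbitrary law. Let $\Delta_{\rm lin}(W)$ be the least error among linear models $\pi(t)=At$. These include the shift matrices used in [1], [3].

The entropic Ruzsa distance is

$$d[X_1;X_2]=H(X_1\oplus X_2)-\tfrac12H(X_1)-\tfrac12H(X_2),$$

evaluated with $X_1,X_2$ independent. Write $U_V$ for a uniform variable on a subspace $V$. Gowers, Green, Manners and Tao [14, Thm. 1.8] proved that

$$\min_Vd[N;U_V]\le c\,d[N;N]\qquad\text{for all }q\text{ and }N,\tag{7}$$

with $c=11/2$. This is the entropic form of the polynomial Freiman–Ruzsa theorem.

**Theorem 4.** *For every additive channel on $\mathbb F_2^q$,*

$$\Delta(W)\le\Delta_{\rm lin}(W)\le22\,\Delta(W).$$

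*Conversely, a bound $\Delta_{\rm lin}\le C\Delta$ for all such channels implies (7) with $c=1160C$.*

*Proof.* Let $N'$ be the noise in $Y'$. We have

$$I(T;Y'|Y)=H(N\oplus N'|Y)-H(N)\le d[N;N],$$

with equality for uniform $T$. Thus $d(W)=d[N;N]$.

Let $V=\ker A$. Since $H(AT|Y)=H(AN|Y)$, uniform $T$ also attains

$$b=H(AN)=H(N\oplus U_V)-\dim V.$$

If $T$ is supported on a coset of $V$, then $H(T\oplus N)\le H(T\oplus N\oplus U_V)=H(N\oplus U_V)$. Equality holds when $T$ is uniform on the coset. Hence

$$a=H(N\oplus U_V)-H(N),\qquad a+b=2d[N;U_V].$$

Now (7) and the lower bound in Theorem 2 give $\Delta_{\rm lin}\le11d(W)\le22\Delta$. Conversely, the best linear model satisfies

$$d[N;U_V]\le\Delta_{\rm lin}\le C\Delta\le1160C\,d[N;N].$$

The last step is Theorem 2, whose proof does not use (7). ∎

The polynomial Freiman–Ruzsa theorem thus has an operational meaning: for binary additive noise, requiring the deterministic model to be linear costs only a constant factor.

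### D. Gaussian Model

Let $\mathsf G_k$ be the channel $Y=T+N$ on $\mathbb R^k$, with $N\sim\mathcal N(0,I_k)$.

**Theorem 5.** *Every model of $\mathsf G_k$ satisfies*

$$2^{-2a/k}+2^{-2b/k}\le1.\tag{8}$$

*For each fixed $s>0$ and all large $k$, there is a model with*

$$a\le\frac k2\log(1+s),\qquad b\le\frac k2\log\Big(1+\frac1s\Big)+O(\log k).\tag{9}$$

*Moreover, $\Delta(\mathsf G_k)\ge\max\{1,k/2\}$ for every $k$, and $\Delta(\mathsf G_k)=k/2+O(\log k)$ as $k\to\infty$.*

*Proof.* For (8) we may assume that $a$ and $b$ are finite. Take $T\sim\mathcal N(0,\sigma^2I_k)$. Then $H(J)\le I(T;Y)+b<\infty$, and

$$h(Y|J)-h(N)\le a,$$

$$h(Y|J)-h(T|J)=H(J|Y)+h(Y)-h(T)\le b+\frac k2\log(1+\sigma^{-2}).$$

The conditional entropy power inequality states that

$$2^{2h(Y|J)/k}\ge2^{2h(T|J)/k}+2^{2h(N)/k}.$$

Dividing by the left side and letting $\sigma\to\infty$ proves (8). In particular, $\max\{a,b\}\ge k/2$.

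A constant model has $a=\infty$. Any other model assigns different labels to some arbitrarily close pairs of inputs. Uniform laws on these pairs show that $b\ge1$.

For (9) we use two covering theorems, both valid for large $k$:

- $\mathbb R^k$ has a covering by balls of radius $r$ in which each point lies in $O(k\log k)$ balls [23].
- A ball of radius $\rho\ge r$ can be covered by $O(k^{5/2})(\rho/r)^k$ balls of radius $r$ [24].

Take the first covering with $r=\sqrt{ks}$, and let $\pi(t)$ be the center of the first ball containing $t$. Each cell lies in a ball of radius $\sqrt{ks}$, so the Gaussian capacity formula gives the bound on $a$. By the two covering theorems, every ball of radius $\rho\ge r$ contains at most $k^{O(1)}(\rho/r)^k$ centers.

Put $B=\lceil\max\{|Y-J|^2,ks\}\rceil$. Given $T$, the variable $|Y-J|^2$ has mean at most $k(1+s)$ and variance at most $(2+4s)k$. Let $\xi$ be its deviation from this conditional mean. Then

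$$B\le1+k(1+s)+\max\{\xi,-k\}\le1+k(1+s)+\xi+\frac{\xi^2}{4k}.$$

Hence $\mathbb EB\le k(1+s)+s+3/2$. Since $B$ is a positive integer, $H(B)\le\log(e\,\mathbb EB)=O(\log k)$. For every input law, therefore,

$$H(J|Y)\le H(B)+H(J|Y,B)\le\frac k2\log\frac{\mathbb EB}{ks}+O(\log k).$$

This proves (9). Taking $s=1$ completes the proof. ∎

Half a bit per real dimension is therefore the exact limit for models that must serve every environment. No scalar model has error below one bit, while vector quantizers approach half a bit per dimension.

## IV. Secret-Key Agreement

The works [1], [25] also consider key agreement without public discussion. The transmitter generates a key $K$, which may depend on $S^n$ and takes at most $2^{O(n)}$ values. The legitimate receiver must recover it, and $\frac1nI(K;Z^n)$ must vanish. Let $C_K$ be the largest achievable rate $\frac1nH(K)$.

A footnote in [1] observes that the deterministic model gives no guidance for this problem at low power. The next proposition shows that no choice of model gives a guarantee like Theorem 2.

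We use the contraction inequality of [26]. For a finite channel and any Markov chain $V\to T\to Y$,

$$I(V;Y)\le\eta\,I(V;T),\qquad\eta=\max_{t,t'}\|W_t-W_{t'}\|.\tag{10}$$

**Proposition 4.** *Let $W$ be a finite channel with positive entries and Shannon capacity $C(W)$. For every model $\pi$, some environment has*

$$|C_K(W,\mathcal E)-C_K(\pi,\mathcal E)|\ge C(W)/2.$$

*Proof.* Let $r=\log|\pi(\mathcal T)|$, and take $Z$ constant. With no state and $T=X$, we have $C_K(W,\mathcal E)\ge C(W)$ and $C_K(\pi,\mathcal E)\le r$.

Next let $T=S$ be uniform on a set containing one input from each cell. Then $C_K(\pi,\mathcal E)=r$. Over $W$ we have $\eta<1$, and

$$I(K;Y^n)\le\sum_iI(K,S^{i-1};Y[i])\le\eta\sum_iI(K,S^{i-1};S[i])\le\eta H(K).$$

Fano's inequality forces $C_K(W,\mathcal E)=0$. One of the two environments thus has a difference of at least $\max\{C(W)-r,r\}\ge C(W)/2$. ∎

For example, let the noise on $\mathbb F_2^q$ be uniform with probability $1/q$ and zero otherwise. Then $H(N)\le2$, so the identity model predicts every secrecy capacity within two bits. Yet every model mispredicts some secret-key capacity by at least $(q-2)/2$ bits.

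## V. Concluding Remarks

A channel with transition densities has a uniformly accurate deterministic model for secret writing exactly when a second observation of its output adds little information. The constants in this equivalence do not depend on the alphabets. For binary additive noise the model can be taken linear, and for white Gaussian noise its best accuracy tends to half a bit per dimension.

We do not claim that the upper constants in Theorem 2 are optimal, and finding the best ones remains open. Our lower bounds concern the worst environment, so they do not preclude sharper approximations within a restricted family of eavesdroppers.

## Appendix A: General Input Laws in (3)

We use a standard continuity fact. If $M$ has a fixed finite alphabet, then $H(M|V)$ is continuous in the law of $(M,V)$ under total variation, whatever the alphabet of $V$.

Let $T$ have any law, and let $M$ be a finite quantization of $T$. The densities $W_t$ lie in a separable $L^1$ space, and $\pi$ takes countably many values. Hence there is a finitely valued function $\tilde T$ of $T$ such that, with probability at least $1-\epsilon$, both $\pi(\tilde T)=\pi(T)$ and $\|W_{\tilde T}-W_T\|\le\epsilon$.

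Sending $\tilde T$ in place of $T$ changes the law of $(M,J,Y)$ by at most $2\epsilon$. For the input $\tilde T$ we have $I(M;Y|J)\le a$ and $I(M;J|Y)\le b$. By continuity, the same bounds hold for $T$. Refining $M$ gives $I(T;Y|J)\le a$ and $H(J|Y)\le b$.

## Appendix B: Proof of Proposition 3

In this appendix information is measured in nats, so $d\le1/72$. By (5) and Pinsker's inequality,

$$\sum_yW_t(y)\|W_t-Q_y\|^2\le\frac d2,\qquad\sum_yW_t(y)\|W_t-Q_y\|\le\frac1{12}.\tag{11}$$

Let $v=\|W_t-W_{t'}\|$. Since $\sum_y\min\{W_t(y),W_{t'}(y)\}=1-v$, the triangle inequality gives

$$v(1-v)\le\sum_y\min\{W_t(y),W_{t'}(y)\}\big(\|W_t-Q_y\|+\|W_{t'}-Q_y\|\big)\le\frac16.$$

Thus $v<1/3$ or $v>2/3$. It follows that $v<1/3$ defines an equivalence relation on the inputs. Let $\pi(t)$ be the class of $t$.

For an input law supported on one class, (10) gives $I(Y';Y)\le\frac13I(Y';T)$. Hence

$$d\ge I(T;Y')-I(Y;Y')\ge\tfrac23I(T;Y),$$

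so $a\le1.5d$.

Let $B_j$ be the set of $y$ such that $\|W_t-Q_y\|\le1/3$ for some $t$ in class $j$. These sets are disjoint, so $R(j|y)=Q_y(B_j)$ is admissible in (4).

Fix $t$. By (11) and Markov's inequality,

$$\epsilon:=1-W_t(B_{\pi(t)})\le\tfrac92d\le\tfrac1{16}.$$

Write $r=R(\pi(t)|y)$. Data processing and the inequality $x\ln(x/x')\ge x-x'$ give

$$\begin{aligned}D(W_t\|Q_y)&\ge(1-\epsilon)\ln\frac{1-\epsilon}{r}+\epsilon\ln\frac{\epsilon}{(1-r)/2}-\epsilon\ln2\\&\ge(1-\epsilon)\ln\frac1r-\frac{1-r}2-\epsilon\ln2\\&\ge\Big(\frac12-\epsilon\Big)\ln\frac1r-\epsilon\ln2.\end{aligned}$$

Average over $y\sim W_t$ and apply (4) and (5). This yields

$$b\le\tfrac{16}7\big(1+\tfrac92\ln2\big)d\le10d.$$

## Appendix C: General Alphabets in Theorem 2

Assume $d=d(W)<\infty$. Let $(\alpha,\beta)=(7d+15,10d+23)$. If $d\le0.02$, take $(\alpha,\beta)=(1.5d,10d)$ instead. We construct a model with $a\le\alpha$ and $b\le\beta$.

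*Finite input alphabet.* Quantize the output by increasing finite partitions that generate its $\sigma$-field. The informations $I(T;[Y]_m)$ and $I(T;[Y]_m,[Y']_m)$ increase to their unquantized values. All these functions are continuous in $P_T$, so the convergence is uniform by Dini's theorem. Hence the values of $d$ for the quantized channels tend to $d(W)$.

Apply Proposition 2 or 3 for each large $m$. Some partition of the finite input alphabet occurs infinitely often. Letting $m\to\infty$ along that subsequence, for each fixed $P_T$, shows that this partition satisfies the bounds.

*General input alphabet.* Choose $t_1,t_2,\ldots$ whose output laws are dense in $\{W_t\}$ under total variation. Restricting the inputs does not increase $d$, so each set $\{t_1,\ldots,t_m\}$ has a partition satisfying the bounds. A diagonal argument gives a partition of $\{t_1,t_2,\ldots\}$ into classes $A_j$ that satisfies them for every finitely supported law.

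Let $\bar A_j$ be the measurable set of $t$ with $\inf_{t'\in A_j}\|W_t-W_{t'}\|=0$. These sets cover $\mathcal T$. Otherwise, some $W_t$ would be a limit of output laws from infinitely many distinct classes. Uniform laws on $m$ of the corresponding inputs would then make $H(J|Y)$ arbitrarily close to $\log m$, which exceeds $\beta$ for large $m$.

Set $\pi(t)=\min\{j:t\in\bar A_j\}$. Given a finitely supported law, approximate each atom $t$ by members of $A_{\pi(t)}$. The continuity fact of Appendix A gives $I(T;Y|J)\le\alpha$ and $H(J|Y)\le\beta$.

## Appendix D: Proof of Theorem 3

Denote the right side of (6) by $\Delta_\infty$. The support lemma, applied to preserve $P_T$, $H(T|U)$ and $H(Y|U)$, gives the cardinality bound. The choice $U=Y'$ gives $\Delta_\infty\le d(W)$.

*Converse.* Fix a model of $W^{\otimes k}$, let $T^k$ be i.i.d. with law $P_T$, and put $U_i=(J,Y^{i-1})$. Then $U_i\to T_i\to Y_i$, and

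$$I(J;Y^k)=\sum_iI(U_i;Y_i),\qquad H(J)=\sum_iI(J,T^{i-1};T_i)\ge\sum_iI(U_i;T_i).$$

Consequently,

$$a\ge\sum_iI(T_i;Y_i|U_i),\qquad b\ge\sum_iI(T_i;U_i|Y_i).$$

Absorb a uniform time index into $U$ and take the supremum over $P_T$. This gives $\max\{a,b\}\ge k\Delta_\infty$.

*Achievability.* Fix $\epsilon>0$. For each input type $P_T$, round a minimizing law $P_{TU}$ to a joint type with the same input marginal. By uniform continuity, this changes the informations by $o(1)$, uniformly over types.

Draw $\lceil2^{k(I(T;U)+\epsilon)}\rceil$ independent words from $P_U^{\otimes k}$. We require two properties:

1. Every $t^k$ of type $P_T$ has joint type $P_{TU}$ with some word.
2. For every $y^k$, at most $2^{k(I(T;U|Y)+2\epsilon)}$ words have a joint type with $y^k$ within $k^{-1/3}$ of $P_{UY}$.

A word matches a given $t^k$ with probability at least $2^{-kI(T;U)-o(k)}$. It matches a given $y^k$ with probability at most $2^{-kI(U;Y)+o(k)}$. Since $I(T;U)-I(U;Y)=I(T;U|Y)$, the Chernoff bound shows that each requirement fails for a given sequence with doubly exponentially small probability. A union bound gives codebooks with both properties for all types.

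Let $\pi(t^k)$ consist of the type of $t^k$ and a matching word $u^k$. Then

$$D\Big(W^{\otimes k}_{t^k}\,\Big\|\,\prod_iP_{Y|U}(\cdot|u_i)\Big)=kI(T;Y|U),$$

so (4) gives $a\le k\Delta_\infty+o(k)$.

For every input, Chebyshev's inequality shows that the joint type of $(u^k,Y^k)$ is within $k^{-1/3}$ of $P_{UY}$ with probability $1-o(1)$, uniformly. With this probability, $J$ belongs to a list determined by $Y^k$ of size $2^{k(\Delta_\infty+2\epsilon)+o(k)}$. Since $J$ takes at most $|\mathcal T|^k$ values, Fano's inequality for lists gives $b\le k(\Delta_\infty+2\epsilon)+o(k)$. Letting $\epsilon\to0$ completes the proof.

## References

[1] M. El-Halabi, T. Liu, C. Georghiades, and S. Shamai (Shitz), "Secret writing on dirty paper: A deterministic view," arXiv:1101.1688.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

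[4] Y. Chen and A. J. H. Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, 2008.

[5] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743.

[6] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai (Shitz), P. Cuff, and P. Piantanida, "Key and message semantic-security over state-dependent channels," arXiv:1708.04283.

[7] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," arXiv:0807.3222.

[8] M. Anand and P. R. Kumar, "A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model," arXiv:1005.0167.

[9] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[10] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

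[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[12] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[13] E. Haramaty and M. Sudan, "Deterministic compression with uncertain priors," arXiv:1211.5718.

[14] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025; arXiv:2311.05762.

[15] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, 2008.

[16] L. Gavalakis, I. Kontoyiannis, and M. Madiman, "The entropic doubling constant and robustness of Gaussian codebooks for additive-noise channels," arXiv:2403.07209.

[17] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

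[18] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

[19] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, 2017.

[20] I. Z. Ruzsa, "An analog of Freiman's theorem in groups," *Astérisque*, vol. 258, 1999.

[21] K. Corrádi, "Problem at Schweitzer competition," *Mat. Lapok*, 1969.

[22] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," and A. D. Wyner, "On source coding with side information at the decoder," both in *IEEE Trans. Inf. Theory*, 1975.

[23] P. Erdős and C. A. Rogers, "Covering space with convex bodies," *Acta Arith.*, 1962.

[24] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, 1963.

[25] A. Khisti, S. Diggavi, and G. Wornell, "Secret-key agreement with channel state information at the transmitter," arXiv:1009.3052.

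[26] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbăganu, "Relative entropy under mappings by stochastic matrices," *Linear Algebra Appl.*, 1993.

[27] J. Wentworth and D. Lorell, problem on approximately deterministic natural latents, posted on LessWrong, 2025.
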